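# Aliasing and the curse of dimensionality in single index regression for locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The functional single index model is meant to replace the logarithmic rates of nonparametric functional regression by polynomial ones. We show that, with an unknown index, it fails to do so under the customary assumption of strong mixing at a polynomial rate. Over a Sobolev ball of indices the minimax rate is logarithmic, however large the mixing exponent. This holds even if the link is known and the covariates are stationary with Gaussian marginals. For convex symmetric index sets, a polynomial rate is attainable if and only if the metric entropy is $O(\log^2(1/\epsilon))$. We also separate stationarity from local stationarity. With a time-invariant Gaussian marginal, every fixed model can be estimated at a polynomial rate. With a slowly varying covariance, there is a fixed link for which no estimator does better than a logarithmic rate.

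**Keywords:** single index model; functional time series; locally stationary process; strong mixing; minimax rates; metric entropy

**Mathematics Subject Classification:** 62G08, 62R10, 62M10, 62C20, 60G10

## 1. Introduction

Nonparametric regression on an infinite-dimensional covariate converges more slowly than any power of the sample size [19, 21]. The functional single index model [2, 9] responds to this difficulty by letting the response depend on a curve $X$ through one projection $\langle\theta,X\rangle$. For independent observations the remedy works: Chen, Hall and Müller [5] obtained polynomial rates with both index and link unknown. Sharp rates for the index under Gaussian designs are given in [3].

For time series, the literature usually assumes strong mixing at a polynomial rate [18, 20]. Building on Vogt [25] and Kurisu [15], Agua and Bouzebda [1] treated locally stationary covariates and a time-varying link. Their estimator takes the index as given, and they point out that it must be estimated in practice. Their proof of uniformity in $\theta$ assumes that the index set is covered by polynomially many balls with radius equal to the bandwidth. For polynomial bandwidths, this excludes every infinite-dimensional convex set. It has therefore remained unclear whether the model escapes the curse of dimensionality for such data.

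Under absolute regularity, blocks of observations can be coupled with independent ones, and rich function classes can be handled [6, 26]. Under strong mixing this coupling fails in Hilbert space [7], and the available bounds trade the size of the class against the mixing rate [23, 24]. We show that, for the single index model, the obstruction is real and affects every estimator.

### 1.1. Paper contribution

We prove three groups of results.

1. **When polynomial rates exist.** Under polynomial strong mixing, a polynomial rate is attainable exactly when the index set has entropy $O(\log^2(1/\epsilon))$. For ellipsoids, this means geometrically decaying semi-axes. For Sobolev balls, it is attainable exactly when the mixing bound decays at least at a stretched exponential rate. Under polynomial absolute regularity it is always attainable.
2. **The size of the loss.** For a Sobolev ball of order $s$, Gaussian marginals and a $\beta$-Hölder link, the minimax rate lies between $(\log T)^{-\beta(2s+1)}$ and $(\log T)^{-\beta(2s+1/2)}$.
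3. **The role of local stationarity.** With a time-invariant Gaussian marginal, the loss appears only in the worst case, and each fixed model has a polynomial rate. With a locally stationary covariate, it appears in a fixed model.

The mechanism is aliasing. We construct a stationary sequence of standard Gaussian vectors whose past and future are nearly uncorrelated, although many integer combinations of the coordinates stay close to integers throughout the sample. An oscillating link then takes almost the same values at many different indices.

Several ingredients come from elsewhere. The hierarchy of time scales is inspired by the pseudorandom generators of [13, 22]. The use of nearly orthogonal averaging operators on flags goes back to Garland [10]. Stationarity is obtained from the colorings of Holroyd and Liggett [12]. The upper bounds use the rank of a binary tree [8], and Stein's identity as in [3], combined with Fourier reweighting as in [11].

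### 1.2. Paper organization

Section 2 describes the setting and Section 3 states the results. Section 4 gives examples and Section 5 lists what remains open. The proofs are in Appendix-A and the auxiliary results in Appendix-B.

### 1.3. Notations

The letters $c,C,\kappa$ denote positive constants that do not depend on $T$ and may change from line to line. We write $a_T\asymp b_T$ if $ca_T\le b_T\le Ca_T$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. The field with $p$ elements is $\mathbb F_p$.

## 2. Settings

### 2.1. Model

Let $\mathcal H$ be a separable Hilbert space. As in [1], we observe $(X_{t,T},Y_{t,T})_{t\le T}$ with

$$Y_{t,T}=m\Big(\frac tT,\langle\theta,X_{t,T}\rangle\Big)+\sigma\Big(\frac tT,\langle\theta,X_{t,T}\rangle\Big)\varepsilon_t. \tag{2.1}$$

The target is $g(u,x)=m(u,\langle\theta,x\rangle)$. With $P_{t,T}$ the law of $X_{t,T}$, errors are measured by

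$$\|f\|_T^2=\frac1T\sum_{t=1}^T\int f(t/T,x)^2\,P_{t,T}(dx).$$

Fix an injective, positive, trace-class operator $\Gamma$, and put $\|v\|_\Gamma^2=\langle v,\Gamma v\rangle$. For an index set $\Theta$, let $\mathcal N(\epsilon)$ be the least number of $\|\cdot\|_\Gamma$-balls of radius $\epsilon$ that cover it, and let

$$r(H)=\inf\{\epsilon>0:\log\mathcal N(\epsilon)\le H\}.$$

### 2.2. Local stationarity

**Definition 2.1.** ([15]) The array $\{X_{t,T}\}$ is locally stationary if, for every $u\in[0,1]$, there is a strictly stationary sequence $\{X_t^{(u)}\}$ with

$$\|X_{t,T}-X_t^{(u)}\|\le\big(|t/T-u|+1/T\big)U_{t,T}^{(u)},$$

where some positive moment of $U_{t,T}^{(u)}$ is bounded uniformly in $u,t,T$.

This implies, for every $\theta$, the version of [1] based on the semi-metric $|\langle\theta,x-y\rangle|$.

### 2.3. Mixing condition

Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $t,T$ and all events $A\in\sigma(X_{s,T}:s\le t)$ and $B\in\sigma(X_{s,T}:s\ge t+k)$. Let $\rho(k)$ be the supremum of the correlations between square integrable variables measurable with respect to these two $\sigma$-fields. Then $\alpha(k)\le\rho(k)$. Passing each term of a sequence through a Markov kernel, independently over time, does not increase $\rho(k)$.

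Mixing rates are described by a nonnegative, nondecreasing, subadditive function $\psi$. *Polynomial mixing* means $\psi(k)=\gamma\log(1+k)$ with $\gamma>1$; in [1], $\gamma>3$. We put

$$\Psi_n=\big(\log n+\psi(n^2)\big)\log n,$$

which is of order $\log^2n$ under polynomial mixing.

## 3. Main results

**Assumption 3.1.** (Model assumptions)

- (M1) $\{X_{t,T}\}$ is locally stationary, and $\mathbb E\langle v,X_{t,T}\rangle^2\le\|v\|_\Gamma^2$ for all $v\in\mathcal H$.
- (M2) $\theta\in\Theta$, where $\Theta$ is bounded in $\mathcal H$, convex, symmetric about one of its points, and contained in $\{\|v\|_\Gamma\le2\}$.
- (M3) $|m|\le1$ and $|m(u,z)-m(u',z')|\le|u-u'|^\beta+|z-z'|^\beta$, where $0<\beta\le1$.
- (M4) $|\sigma|\le1$. The $\varepsilon_t$ are i.i.d., independent of the covariates, centered, and of variance at most one.

**Assumption 3.2.** (Mixing assumption) For a fixed $A\ge1$, we have $\alpha(k)\le Ae^{-\psi(k)}$ for all $k\ge1$.

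Let $\mathcal P$ be the class of models satisfying both assumptions. A polynomial rate is *attainable* over a class if some estimators $\hat g$ and some $\kappa>0$ satisfy $\mathbb P(\|\hat g-g\|_T>T^{-\kappa})\to0$ uniformly over that class.

### 3.1. Aliasing and the lower bound

**Proposition 3.1.** *There is an absolute constant $C_0$ with the following property. For all large $n$ and all $1\le d\le n$, there is a strictly stationary sequence $\{\xi_t\}$ of $N(0,I_d)$ vectors such that:*

*(i) $\rho(k)\le n^{-1}e^{-\psi(k)}$ for every $k\ge1$;*

*(ii) with probability at least $1-n^{-2}$, there is a subgroup $\Lambda\subset\mathbb Z^d$ of index at most $\exp(C_0\Psi_n+d/10)$ for which*

$$\operatorname{dist}\big(\langle\mathbf k,\xi_t\rangle,\mathbb Z\big)\le n^{-8}|\mathbf k|_1\qquad\text{for all }\mathbf k\in\Lambda,\ 1\le t\le n. \tag{3.1}$$

Under polynomial mixing, take $d$ to be a large multiple of $\log^2n$. The cube $\{0,1\}^d$ then has many more points than $\Lambda$ has cosets, so most of its points have aliases.

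**Theorem 3.1.** *Put $H_T=\lceil2(C_0+1)\Psi_T\rceil$. Let $T$ be large, with $H_T\le\sqrt T$ and $r(H_T)\ge1/T$. There are a time-invariant link and a strictly stationary covariate sequence with marginal $N(0,\Gamma)$, satisfying Assumptions 3.1 and 3.2, such that with standard Gaussian noise every estimator obeys*

$$\sup_{\theta\in\Theta}\mathbb P\Big(\|\hat g-g\|_T\ge c\big(r(H_T)H_T^{-3/2}\big)^\beta\Big)\ge1-3T^{-2}.$$

*The estimator may know the link and the law of the whole covariate sequence.*

### 3.2. Necessary and sufficient conditions for polynomial rates

Let $1/h$ be an integer. Split $(0,1]$ into intervals of length $h$. Split $\mathbb R$ into the intervals $[jh,(j+1)h)\subset[-1/h,1/h)$ and one remaining set. Their products form at most $3h^{-3}$ cells.

Let $\mathcal G(\vartheta)$ consist of the $[-1,1]$-valued functions of $(u,\langle\vartheta,x\rangle)$ that are constant on cells. For a finite set $\mathcal V\subset\mathcal H$, define

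$$\hat g\in\arg\min\Big\{\sum_{t=1}^T\big(Y_{t,T}-f(t/T,X_{t,T})\big)^2:\ f\in\mathcal G(\vartheta),\ \vartheta\in\mathcal V\Big\}. \tag{3.2}$$

This is a partitioning version of the Nadaraya–Watson estimator, with the index chosen by least squares.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. For suitable $h$ and $\mathcal V$, the following bounds hold with probability tending to one, uniformly over the model.*

*(i) Under polynomial strong mixing,*

$$\|\hat g-g\|_T\le C\,r\big(\log^2T/300\big)^\beta+T^{-\kappa}.$$

*(ii) Suppose that $\alpha(k)\le A\exp(-k^\nu)$ for some $\nu>0$, or that the absolute regularity coefficients are at most $Ak^{-\gamma}$ for some $\gamma>1$. Then $\|\hat g-g\|_T\le T^{-\kappa}$.*

Part (ii) follows from standard blocking arguments and is included for comparison.

**Corollary 3.1.** *(i) Under polynomial mixing, a polynomial rate is attainable over $\mathcal P$ if and only if*

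$$\log\mathcal N(\epsilon)=O\big(\log^2(1/\epsilon)\big)\qquad(\epsilon\to0). \tag{3.3}$$

*(ii) Suppose that $r(H)\ge H^{-C}$ for large $H$. A polynomial rate is attainable over $\mathcal P$ if and only if $\psi(k)\ge k^\nu$ for some $\nu>0$ and all large $k$.*

**Remark 3.1.** Criterion (3.3) does not involve $\gamma$, so raising the mixing exponent never restores a polynomial rate. It also shows that a restriction on covering numbers, such as the one in the proofs of [1], cannot be dispensed with.

### 3.3. Sobolev indices and Gaussian marginals

In the rest of this section, mixing is polynomial and $\Gamma$ has eigenpairs $(\lambda_j,e_j)$ with $\lambda_j\asymp j^{-2s_0}$. Write $w_j=\sqrt{\lambda_j}\langle\theta,e_j\rangle$. For $s\ge s_0>1/2$, take

$$\Theta=\Big\{\theta:\ w_1=1,\ \sum_{j\ge2}j^{2s}w_j^2\le1\Big\}. \tag{3.4}$$

Fixing the first coordinate is the identifiability condition of [1], up to scale. Let $\mathcal P_G$ be the subclass of $\mathcal P$ in which every $X_{t,T}$ has law $N(0,\Gamma)$. Define the signal strength by

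$$S_T^2=\frac1T\sum_{t=1}^T\operatorname{Var}g(t/T,X_{t,T}).$$

The estimators below use $\Gamma$ and $s$, but not the link.

**Theorem 3.3.** *(i) For all large $T$ and every estimator,*

$$\sup_{\mathcal P_G}\mathbb P\big(\|\hat g-g\|_T\ge c(\log T)^{-\beta(2s+1)}\big)\ge1-3T^{-2}.$$

*(ii) There is an estimator such that, with probability tending to one uniformly over $\mathcal P_G$,*

$$\|\hat g-g\|_T\le T^{-\kappa}+S_T\,\mathbf 1\big\{S_T<C(\log T)^{-\beta(2s+1/2)}\big\}.$$

**Remark 3.2.** Theorem 3.2 gives only $(\log T)^{-2\beta s}$ here, so the exact rate is not obtained by counting candidate indices. Part (ii) also shows that the rate becomes polynomial once the signal exceeds a logarithmic threshold.

### 3.4. Stationarity versus local stationarity

The least favourable link above depends on $T$. The next result shows that this is unavoidable when the Gaussian marginal is constant in time, but not when it varies.

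**Theorem 3.4.** *(i) There are estimators such that, for every fixed model in $\mathcal P_G$ with $m(u,\cdot)$ nonconstant for some $u$,*

$$\|\hat\theta-\theta\|_\Gamma=O_{\mathbb P}\big(T^{-s/(2s+1)}\big),\qquad\|\hat g-g\|_T=O_{\mathbb P}(T^{-\kappa}).$$

*(ii) There are one link, one locally stationary array with Gaussian marginals, and one probability measure $\pi$ on $\Theta$, satisfying Assumptions 3.1 and 3.2, with the following property. With standard Gaussian noise, for every sequence of estimators and $\pi$-almost every $\theta$,*

$$\mathbb P_\theta\Big(\|\hat\theta-\theta\|_\Gamma\ge(\log T)^{-2s-2},\ \ \|\hat g-g\|_T\ge(\log T)^{-\beta(2s+2)}\Big)\to1.$$

## 4. Examples

Let $\Theta$ be an ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$ in the norm $\|\cdot\|_\Gamma$. Comparing volumes gives $\mathcal N(\epsilon)\ge(a_d/\epsilon)^d$ for every $d$, and $\mathcal N(\epsilon)\le(1+4a_1/\epsilon)^d$ when $a_{d+1}\le\epsilon/2$. Taking $\epsilon=a_d^2$ in the first bound, we see that (3.3) holds exactly when $a_d\le Ce^{-cd}$. Theorems 3.1 and 3.2 give the following minimax rates, in which the constant $c$ may differ between the lower and upper bounds.

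| Semi-axes $a_j$ | Polynomial absolute regularity | Polynomial strong mixing |
|---|---|---|
| $j^{-s}$ | polynomial | $(\log T)^{-c}$ |
| $\exp(-j^\nu)$, $0<\nu<1$ | polynomial | $\exp\{-c(\log T)^{2\nu/(1+\nu)}\}$ |
| $\exp(-j)$ | polynomial | polynomial |

For a concrete case, let every curve be a Brownian motion on $[0,1]$, let the link be Lipschitz, and take $s=s_0=1$, so that $\Theta$ is comparable to an $L^2$ ball. The minimax rate under polynomial strong mixing lies between $(\log T)^{-3}$ and $(\log T)^{-5/2}$.

## 5. Concluding remarks

Polynomial strong mixing does not support a uniform theory with polynomial rates for an estimated index of finite smoothness. Such a theory needs a further assumption, such as absolute regularity, faster mixing, or a sufficiently strong signal under a time-invariant Gaussian marginal.

Three questions are not settled here. The two bounds in Theorem 3.3 differ by the factor $(\log T)^{\beta/2}$. The exponents $\kappa$ produced by the proofs are small and have not been optimized. Finally, the constructed processes have Gaussian marginals but are not jointly Gaussian, and we have not studied additional restrictions on joint laws, such as the joint small-ball condition of [1].

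## References

1. B. M. Agua, S. Bouzebda, Single index regression for locally stationary functional time series, *AIMS Mathematics*, **9** (2024).
2. A. Ait-Saïdi, F. Ferraty, R. Kassa, P. Vieu, Cross-validated estimations in the single-functional index model, *Statistics*, **42** (2008), 475–494.
3. K. Balasubramanian, H. G. Müller, B. K. Sriperumbudur, Functional linear and single-index models: A unified approach via Gaussian Stein identity, arXiv:2206.03975.
4. R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.*, **2** (2005), 107–144.
5. D. Chen, P. Hall, H. G. Müller, Single and multiple index functional regression models with nonparametric link, *Ann. Statist.*, **39** (2011), 1720–1747.
6. N. Deb, D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning: An empirical process approach, arXiv:2401.08978.
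7. H. Dehling, A note on a theorem of Berkes and Philipp, *Z. Wahrsch. Verw. Gebiete*, **62** (1983), 39–42.
8. A. Ehrenfeucht, D. Haussler, Learning decision trees from random examples, *Inform. Comput.*, **82** (1989), 231–246.
9. F. Ferraty, A. Peuch, P. Vieu, Modèle à indice fonctionnel simple, *C. R. Acad. Sci. Paris, Ser. I*, **336** (2003), 1025–1028.
10. H. Garland, $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups, *Ann. of Math.*, **97** (1973), 375–423.
11. N. Goyal, S. Vempala, Y. Xiao, Fourier PCA and robust tensor decomposition, *Proc. 46th ACM STOC*, 2014.
12. A. E. Holroyd, T. M. Liggett, Finitely dependent coloring, *Forum Math. Pi*, **4** (2016), e9.
13. R. Impagliazzo, N. Nisan, A. Wigderson, Pseudorandomness for network algorithms, *Proc. 26th ACM STOC*, 1994.
14. A. N. Kolmogorov, V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces, *Amer. Math. Soc. Transl. Ser. 2*, **17** (1961), 277–364.
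15. D. Kurisu, Nonparametric regression for locally stationary functional time series, *Electron. J. Stat.*, **16** (2022), 3973–3995.
16. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Springer, 1991.
17. E. Liebscher, Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation, *Stoch. Process. Appl.*, **65** (1996), 69–80.
18. N. Ling, L. Cheng, P. Vieu, H. Ding, Missing responses at random in functional single index model for time series data, *Stat. Papers*, **63** (2022), 665–692.
19. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745–1778.
20. E. Masry, Nonparametric regression estimation for dependent functional data: Asymptotic normality, *Stoch. Process. Appl.*, **115** (2005), 155–177.
21. A. Meister, Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22** (2016), 1729–1744.
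22. N. Nisan, Pseudorandom generators for space-bounded computation, *Combinatorica*, **12** (1992), 449–461.
23. E. Rio, *Asymptotic theory of weakly dependent random processes*, Springer, 2017.
24. F. A. Scholze, A. Steland, On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity, arXiv:2412.01635.
25. M. Vogt, Nonparametric regression for locally stationary time series, *Ann. Statist.*, **40** (2012), 2601–2633.
26. B. Yu, Rates of convergence for empirical processes of stationary mixing sequences, *Ann. Probab.*, **22** (1994), 94–116.

## A. Appendix-A

The main step is a construction over a finite field.

**Lemma A.1.** *Let $p$ be prime, $q,L\ge1$ and $d\ge q+4L+2$. There is a strictly stationary sequence $\{V(t)\}$ of uniformly distributed $q$-dimensional subspaces of $\mathbb F_p^d$ such that any $2^L$ consecutive terms span a space of dimension at most $q+4L+1$, and*

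$$\rho(k)\le\big(3dp^{-1/2}\big)^{\max(1,\lfloor k/4^L\rfloor)},\qquad k\ge1.$$

*Proof.* **Step (i): Flags.** Put $J=d-q$ and $\epsilon=p^{-1/2}$. A flag is a chain $V_1\subset\dots\subset V_J$ with $\dim V_j=q+j-1$. Set $V_0=\{0\}$ and $V_{J+1}=\mathbb F_p^d$.

An *update of site $j$* replaces $V_j$ by a uniformly chosen subspace of the same dimension between $V_{j-1}$ and $V_{j+1}$. We realize each update as a random map with its own independent seed. Updates of sites $i,j$ with $|i-j|\ge2$ then commute as maps.

Updates preserve the uniform law on flags. On its $L^2$ space, the Markov operator $\Pi_j$ of an update is the conditional expectation given all $V_i$ with $i\ne j$. Let $E_j$ be the conditional expectation given $V_{j+1},\dots,V_J$. Thus $E_0$ is the identity and $E_J$ is the mean. Put $\mathsf D_j=E_{j-1}-E_j$.

The operator $\Pi_i$ commutes with $E_j$ unless $i=j+1$. Indeed, both products equal $E_j$ when $i\le j$, and when $i\ge j+2$ neither resampling reads a coordinate changed by the other. Hence $\mathsf D_j$ commutes with $\Pi_i$ for $i\notin\{j,j+1\}$. We claim that

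$$\|\mathsf D_j\Pi_j\|=\|\Pi_j\mathsf D_j\|=\|\Pi_jE_{j-1}-E_j\|\le\epsilon. \tag{A.1}$$

For $j=1$ the operator is zero. For $j\ge2$, let $f$ be in the range of $\mathsf D_j$ and condition on $V_{j+1},\dots,V_J$. Then $f$ is a centered function of the uniform hyperplane $V_j$ of $V_{j+1}$. The updated value $V_j'$ equals $V_j$ with probability $1/(p+1)$. Otherwise, by symmetry, it is uniform among the other hyperplanes, and this case contributes a nonpositive correlation. Thus

$$\|\Pi_jf\|^2=\mathbb E f(V_j)f(V_j')\le\|f\|^2/(p+1),$$

which proves (A.1). In particular, $E_j\Pi_{j+1}$ and $\Pi_{j+1}E_j$ are both within $\epsilon$ of $E_{j+1}$. The commutator of $\mathsf D_j$ and $\Pi_{j+1}$ therefore has norm at most $2\epsilon$, and

$$\|\mathsf D_j\Pi_{j+1}\Pi_j\|\le3\epsilon. \tag{A.2}$$

Call a word $j_1\cdots j_m$ *complete* if it contains every site $j$, and no letter $j+1$ occurs before the first $j$, except possibly immediately before it. Let $W=\Pi_{j_1}\cdots\Pi_{j_m}$. In $\mathsf D_jW$, move $\mathsf D_j$ to the right until it meets the first letter in $\{j,j+1\}$. By (A.1) or (A.2), $\|\mathsf D_jW\|\le3\epsilon$. Summing over $j$ gives

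$$\|W-E_J\|\le3d\epsilon\qquad\text{for every complete word.} \tag{A.3}$$

**Step (ii): Clocks.** Take the coloring of Lemma B.1(a), and let $\zeta_i$ indicate that $i$ is a strict local maximum of it. The sequence $\zeta$ is stationary, and its successive ones are at distance 2, 3 or 4. For every $N\ge4$, the sequences $(\zeta_i)_{i\le0}$ and $(\zeta_i)_{i>N}$ are independent.

Let $\zeta^{(1)},\dots,\zeta^{(L)}$ be independent copies of $\zeta$. Put $\mathcal C_0=\mathbb Z$. Enumerate $\mathcal C_{\ell-1}=\{c_i\}$ increasingly with $c_0\le0<c_1$, and put

$$\mathcal C_\ell=\{c_i:\zeta_i^{(\ell)}=1\}.$$

A shift of time only shifts these enumerations, so the clocks $\mathcal C=(\mathcal C_0,\dots,\mathcal C_L)$ are jointly stationary. The gaps of $\mathcal C_\ell$ lie between $2^\ell$ and $4^\ell$.

Give site $j$ the clock $\mathcal C_{\ell(j)}$, where $\ell(j)=\min\{L,\lfloor(j-1)/4\rfloor\}$. At time $t$, update in decreasing order of $j$ all sites with $t\in\mathcal C_{\ell(j)}$. Given the clocks, this defines a two-sided Markov chain of flags $F(t)$ with uniform marginals. Set $V(t)=V_1(t)$. This sequence is strictly stationary.

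During $2^L$ consecutive times, site $4L+1$ is updated at most once. Its two values have dimension $q+4L$ and share a hyperplane, and together they contain all the corresponding $V(t)$. This proves the assertion about the span.

**Step (iii): Reordering.** Fix $k\ge1$, and define

$$\tau_1=k,\qquad\tau_{j+1}=\min\{t>\tau_j:t\in\mathcal C_{\ell(j)}\}.$$

Call an update $(j,t)$ with $t\ge1$ *early* if $t\le\tau_j$, and *late* otherwise.

No late update precedes an early update of the same or an adjacent site. This is clear for the same site. A late $(j+1,t)$ and an early $(j,t')$ satisfy $t>\tau_{j+1}>\tau_j\ge t'$. A late $(j,t)$ and an early $(j+1,t')$ satisfy $t\ge\tau_{j+1}\ge t'$, and in case of equality site $j+1$ is updated first. Hence all early updates may be performed before all late ones.

Let $F^*$ be the result of applying only the early updates to $F(0)$. Early updates after time $k$ do not touch site 1. Consequently, for $t\ge k$, $V(t)$ is the first component of the flag obtained from $F^*$ by the late updates up to time $t$.

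The early word is complete. Indeed, for $1\le\ell\le L$, the times $\tau_{4\ell-2},\dots,\tau_{4\ell+1}$ are four consecutive points of $\mathcal C_{\ell-1}$. One of them belongs to $\mathcal C_\ell$, so every site has an early update. The condition on the letter $j+1$ holds because $\mathcal C_{\ell(j+1)}\subset\mathcal C_{\ell(j)}$.

Likewise, the updates in any $4^L$ consecutive times form a complete word, and all updates at times $1,\dots,k$ are early. By (A.3), the operator $W$ of the early word satisfies

$$\|W-E_J\|\le\delta_k:=(3d\epsilon)^{\max(1,\lfloor k/4^L\rfloor)}.$$

Let $f$ be a square integrable function of $\{V(t):t\le0\}$, and $f'$ a function of finitely many $V(t)$ with $t\ge k$. Given $\mathcal C$, the variables $f,F(0),F^*,f'$ form a Markov chain whose middle transition is $W$. Therefore

$$|\operatorname{Cov}(f,f'\mid\mathcal C)|\le\delta_k\operatorname{Var}(f\mid\mathcal C)^{1/2}\operatorname{Var}(f'\mid\mathcal C)^{1/2}. \tag{A.4}$$

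**Step (iv): Removing the conditioning.** The variable $\mathbb E[f\mid\mathcal C]$ depends only on the clocks up to time 0, hence only on the sequences $\zeta_-^{(\ell)}=(\zeta_i^{(\ell)})_{i\le0}$. Since $F^*$ is uniform given $\mathcal C$, the variable $\mathbb E[f'\mid\mathcal C]$ depends only on the list of late updates.

Let $N_\ell\ge4$ be the position of $\tau_{4\ell+1}$ in the enumeration of $\mathcal C_{\ell-1}$. Put

$$\zeta_+^{(\ell)}=(\zeta^{(\ell)}_{N_\ell+i})_{i\ge1},\qquad\mathcal C_\ell^+=\mathcal C_\ell\cap(\tau_{4\ell+1},\infty).$$

The set $\mathcal C_0^+$ is deterministic. The set $\mathcal C_\ell^+$ is obtained by deleting the first four points of $\mathcal C_{\ell-1}^+$ and thinning the rest by $\zeta_+^{(\ell)}$. The late updates of site $j$ occur at the points of $\mathcal C^+_{\ell(j)}$ after the first $j-4\ell(j)-1$. So the late list is a function of $\zeta_+^{(1)},\dots,\zeta_+^{(L)}$.

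Now $N_\ell$ is determined by $\zeta^{(1)},\dots,\zeta^{(\ell-1)}$. Given these, the pair $(\zeta_-^{(\ell)},\zeta_+^{(\ell)})$ has a fixed product law. By induction, all $2L$ half-sequences are independent. Thus $\mathbb E[f\mid\mathcal C]$ and $\mathbb E[f'\mid\mathcal C]$ are independent. Taking expectations in (A.4) and using the Cauchy–Schwarz inequality gives $\rho(k)\le\delta_k$. $\square$

*Proof of Proposition 3.1.* Choose a prime $p$ between $n^8e^{16\psi(n^2)}$ and twice that number. Put

$$L=\lceil\log_2n\rceil,\qquad q=\lceil d/(10\log p)\rceil+2,\qquad z(\xi)=\lfloor p\xi\rfloor\bmod p\ \in\mathbb F_p^d.$$

Let $\Lambda$ consist of the $\mathbf k\in\mathbb Z^d$ that are orthogonal modulo $p$ to $z(\xi_1),\dots,z(\xi_n)$. It always satisfies (3.1). If these $n$ vectors have rank at most $q+4L+1$, the logarithm of its index is at most

$$d/10+(4L+4)\log p\le d/10+C_0\Psi_n.$$

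When $d\le q+4L+1$, an i.i.d. sequence therefore suffices. Otherwise we use the subspaces of Lemma A.1.

Let $Q=N(0,I_d)$. The density of a standard normal variable modulo 1 is at most $1+2\sum_{j\ge1}e^{-2\pi^2j^2}\le e^{1/20}$. Hence each value of $z(\xi)$ has probability at most $Kp^{-d}$, where $K=e^{d/20}$. For a $q$-dimensional subspace $V$, define

$$Q_V=\frac{p^d-1}{p^q-1}\,Q\big(\,\cdot\,\cap\{z(\xi)\in V\setminus\{0\}\}\big),\qquad M_V=Q_V(\mathbb R^d).$$

For uniform $V$, we have $\mathbb EQ_V=Q(\,\cdot\,\cap\{z(\xi)\ne0\})\le Q$, and $\mathbb EM_V\ge1-Kp^{-d}$.

The mass $M_V$ is the average, over the at least $p^{q-1}$ lines of $V$, of a fixed function with values in $[0,K]$. A random pair of distinct lines of $V$ is a uniform pair of distinct lines of $\mathbb F_p^d$, so the two values have nonpositive covariance. Thus $\operatorname{Var}M_V\le K^2p^{1-q}\le1/p$, and

$$0<\eta:=\mathbb E(1-M_V)_+\le2p^{-1/2}.$$

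The measure $R=\eta^{-1}\big(Q-\mathbb E[Q_V/\max(1,M_V)]\big)$ is a probability measure. Given the subspaces, draw the $\xi_t$ independently from

$$\frac{Q_{V(t)}}{\max(1,M_{V(t)})}+(1-M_{V(t)})_+R.$$

The sequence is stationary and its marginal is exactly $Q$. Except with probability $n\eta\le n^{-2}$, we have $z(\xi_t)\in V(t)$ for all $t\le n$. This proves (ii).

For (i), note that $3dp^{-1/2}\le n^{-1}e^{-8\psi(n^2)}$. If $j=\max(1,\lfloor k/4^L\rfloor)$, then $k\le8jn^2$, so $\psi(k)\le8j\psi(n^2)$. Lemma A.1 now gives (i). $\square$

**Lemma A.2.** *Let $T\le n$, and let the covariates determine a sequence $\xi_1,\dots,\xi_T$ as in Proposition 3.1. Suppose that*

$$Y_t=b_t+a_t\sin\big(\phi_t+2\pi\langle\mathbf k,\xi_t\rangle\big)+\varepsilon_t,$$

*where the $\varepsilon_t$ are standard normal, $|a_t|\le1$, and $a_t,b_t,\phi_t$ are functions of the covariates alone. Let $\mathbf k$ be independent of the covariates and the noise, and uniform on a set $\mathcal K\subset\mathbb Z^d$ with $\ell^1$-diameter at most $n^3$ and*

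$$\log|\mathcal K|\ge(C_0+1)\Psi_n+d/10.$$

*Then, for large $n$, every estimator satisfies $\mathbb P(\hat{\mathbf k}=\mathbf k)\le3n^{-2}$.*

*Proof.* Condition on the covariates, on the event in Proposition 3.1(ii). For two parameters in one coset of $\Lambda$, the means of $Y_t$ differ by at most $2\pi n^{-5}$. The two laws of the responses are thus within $n^{-2}$ in total variation.

Replace all the laws in a coset by one of them. The success probabilities in that coset then sum to at most one. So the conditional success probability is at most

$$[\mathbb Z^d:\Lambda]/|\mathcal K|+n^{-2}\le e^{-\Psi_n}+n^{-2}\le2n^{-2}.$$

Adding the probability of the exceptional event completes the proof. $\square$

*Proof of Theorem 3.1.* Put $H=H_T$ and $\delta=r(H)/(4H^{3/2})$. Lemma B.3 gives $d\le H$, $\Gamma$-orthonormal vectors $v_1,\dots,v_d$, and at least $e^H$ points

$$\theta_{\mathbf k}=\theta_0+\delta\sum_{j\le d}k_jv_j\in\Theta,\qquad\mathbf k\in\mathcal K\subset\mathbb Z^d.$$

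The $\ell^1$-diameter of $\mathcal K$ is at most $4\sqrt d/\delta\le T^3$.

Take $\xi_t$ from Proposition 3.1 with $n=T$. Let $X_t'$ be i.i.d. copies, independent of $\{\xi_t\}$, of $X-\sum_j\langle v_j,X\rangle\Gamma v_j$, where $X\sim N(0,\Gamma)$. Then

$$X_t=\sum_{j\le d}\xi_{t,j}\Gamma v_j+X_t'$$

is stationary, has marginal $N(0,\Gamma)$, satisfies Assumption 3.2, and obeys $\langle v_j,X_t\rangle=\xi_{t,j}$.

Put $\omega=2\pi/\delta$, $a=\omega^{-\beta}/2$ and $m(u,z)=a\sin(\omega z)$. This link satisfies (M3), and Lemma A.2 applies with $\phi_t=\omega\langle\theta_0,X_t\rangle$.

For $\mathbf k\ne\mathbf k'$, let $Z=\omega\langle\theta_{\mathbf k},X\rangle$ and $Z'=\omega\langle\theta_{\mathbf k'},X\rangle$. Then $\operatorname{Var}(Z-Z')\ge4\pi^2$, so one of $Z,Z'$ has variance at least $\pi^2$. Since $\mathbb E\cos(Z+Z')\ge0$,

$$\mathbb E(\sin Z-\sin Z')^2\ge\tfrac12\big(1-e^{-2\pi^2}\big)-e^{-2\pi^2}\ge\tfrac14. \tag{A.5}$$

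The regression functions are therefore $a/2$-separated. An estimator with error less than $a/4$ identifies $\mathbf k$, and Lemma A.2 gives the result. $\square$

*Proof of Theorem 3.2.* For a fixed $\vartheta$, let $\Delta(\vartheta)$ be the largest deviation from its expectation of

$$\frac1T\sum_{t=1}^TY_{t,T}^{\,l}\,\mathbf 1\big\{(t/T,\langle\vartheta,X_{t,T}\rangle)\in B\big\},$$

over all cells $B$ and $l\in\{0,1\}$. For $f\in\mathcal G(\vartheta)$, the sample mean of $f^2-2Yf$ differs from $\|f-g\|_T^2-\|g\|_T^2$ by at most $9h^{-3}\Delta(\vartheta)$. Hence, even for a data-dependent $\mathcal V$,

$$\|\hat g-g\|_T^2\le\min_{\vartheta\in\mathcal V}\inf_{f\in\mathcal G(\vartheta)}\|f-g\|_T^2+18h^{-3}\max_{\vartheta\in\mathcal V}\Delta(\vartheta). \tag{A.6}$$

If $\|\vartheta\|_\Gamma\le3$, approximate $m$ by one of its values on each bounded cell and by zero on the other cells. By (M1), (M3) and the inequalities of Jensen and Chebyshev,

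$$\inf_{f\in\mathcal G(\vartheta)}\|f-g\|_T\le\|\vartheta-\theta\|_\Gamma^\beta+5h^\beta. \tag{A.7}$$

Let $\mathcal V\subset\Theta$ be a net of radius $2r(H)+1/T$ with at most $e^H$ points, and let $h\asymp T^{-1/250}$. It suffices to show that $\max_{\mathcal V}\Delta\le2T^{-1/50}$ with probability tending to one, since the last term of (A.6) is then $O(h^2)$.

For $H\le T^{1/8}$, the contribution of the noise is $O_{\mathbb P}(T^{-1/4})$, by Lemma B.1(e) applied conditionally on the covariates. It remains to control at most $6h^{-3}e^H$ functions of $(t/T,X_{t,T})$ bounded by one.

For (i), take $H=\log^2T/300$ and apply Lemma B.2.

For (ii), use blocks of length $b=\lceil\sqrt T\rceil$. Under strong mixing, Lemma B.1(c) bounds the probability of a deviation larger than $T^{-1/8}$, for one function, by

$$4\exp(-cT^{1/4})+C\sqrt T\exp(-T^{\nu/2}).$$

Under absolute regularity, Lemma B.1(d) replaces the odd blocks, and separately the even blocks, by independent ones, outside a single event of probability $O(T^{(1-\gamma)/2})$. Hoeffding's inequality then gives $4\exp(-cT^{1/4})$ for each function.

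In both cases a union bound permits $H=T^{\nu'}$ for some $\nu'>0$. Since $r(H)\le CH^{-1/2}$ by Lemma B.1(f), the rate is polynomial. $\square$

*Proof of Corollary 3.1.* (i) Condition (3.3) gives $r(\log^2T/300)\le T^{-c}$, so Theorem 3.2 yields a polynomial rate. Conversely, suppose that a polynomial rate is attainable. Since $H_T\asymp\log^2T$, Theorem 3.1 forces $r(H_T)<T^{-c}$ for some $c>0$ and all large $T$. Taking $T=\lceil\epsilon^{-1/c}\rceil$ gives (3.3).

(ii) Sufficiency is Theorem 3.2(ii). If the condition fails, then $\psi(k)\le k^{o(1)}$ along a sequence $k\to\infty$. Along $T=\lfloor\sqrt k\rfloor$ we have $H_T=T^{o(1)}$, and the lower bound of Theorem 3.1 is $T^{-o(1)}$. $\square$

*Proof of Theorem 3.3.* For (i), repeat the proof of Theorem 3.1 with

$$d=H_T,\quad v_j=\lambda_{d+j}^{-1/2}e_{d+j},\quad\theta_0=\lambda_1^{-1/2}e_1,\quad\mathcal K=\{0,1\}^d,\quad\delta=(2d)^{-s-1/2}.$$

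All the $\theta_{\mathbf k}$ belong to (3.4). Lemma A.2 applies because $\log2>1/2+1/10$, and $\delta^\beta\asymp(\log T)^{-\beta(2s+1)}$.

We prove (ii) in four steps. All stochastic bounds are uniform over $\mathcal P_G$.

**Step (i): A statistic proportional to the index.** Put $\xi_{t,j}=\lambda_j^{-1/2}\langle e_j,X_{t,T}\rangle$ and $\bar w=w/|w|$, where $1\le|w|\le\sqrt2$. Let $P_D$ be the projection on the first $D$ coordinates. For an interval $I\subset[0,1]$ and a finitely supported vector $v$, define

$$M(I,v)=\frac1T\sum_{t/T\in I}Y_{t,T}\,e^{-i\langle v,\xi_t\rangle}P_D(\xi_t+iv)\in\mathbb C^D.$$

For $U\sim N(0,1)$, write $\Upsilon_F(y)=\mathbb E[F(U)(U+iy)e^{-iyU}]$. This vanishes when $F$ is constant. Let $v^\perp$ be the part of $v$ orthogonal to $\bar w$. Splitting $\xi_t$ into its independent components along and orthogonal to $\bar w$ gives

$$\mathbb EM(I,v)=\Big\{e^{-|v^\perp|^2/2}\,\frac1T\sum_{t/T\in I}\Upsilon_{m(t/T,|w|\,\cdot)}\big(\langle v,\bar w\rangle\big)\Big\}P_D\bar w. \tag{A.8}$$

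So the expectation is a scalar multiple of $P_Dw$. Let $M_1$ denote the first coordinate of $M$. Since $w_1=1$, for small $\eta$ and $M\ne0$,

$$|M-\mathbb EM|\le\eta|M|\quad\Longrightarrow\quad|\operatorname{Re}(M/M_1)-P_Dw|\le C\eta. \tag{A.9}$$

**Step (ii): The estimator.** Take $D=\lceil T^{1/200}\rceil$. By Lemma B.1(f) and truncation, the admissible $w$ have a net $\mathcal W\subset\mathbb R^D$ of radius $r_T=C(\log T)^{-2s}$, with $\log|\mathcal W|\le\log^2T/300$ and all points of norm at most 2. Put

$$\omega=\frac{\sqrt{\log T}}{30\,r_T}\asymp(\log T)^{2s+1/2}.$$

Let $I$ range over a partition of $(0,1]$ into $\lceil\omega\rceil$ equal intervals. Let $v=x\vartheta$, with $\vartheta\in\mathcal W$, $x\in T^{-1}\mathbb Z$ and $|x|\le2\omega$.

Clipping the scores at $\pm\log T$ changes none of the statistics with probability tending to one, and changes their means by $o(1/T)$. Apply Lemmas B.2 and B.1(e) to the real and imaginary parts of each coordinate, divided by a power of $\log T$. With probability tending to one,

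$$\max_{I,v}|M-\mathbb EM|\le\sqrt D\,T^{-1/50+o(1)}\le T^{-3/200}. \tag{A.10}$$

We work on this event. Let $\hat M$ be a candidate of largest norm. If $|\hat M|\ge T^{-1/200}$, let $\hat\theta$ have the coordinates $\hat w=\operatorname{Re}(\hat M/\hat M_1)$. Otherwise set $\hat\theta=0$. Use (3.2) with $\mathcal V=\{\hat\theta\}$ and $h\asymp T^{-1/7000}$.

**Step (iii): The error in each case.** If $\hat\theta=0$, the approximation error in (A.6) is at most $S_T+h^\beta$, and $\Delta(0)=O_{\mathbb P}(T^{-1/2})$. The total error is thus at most $S_T+T^{-\kappa}$.

Otherwise (A.9) gives $|\hat w-P_Dw|\le CT^{-1/100}$. Moreover $|w-P_Dw|\le D^{-s}$ and $T^{-1}\sum_t|P_D\xi_t|^2=O_{\mathbb P}(D)$. Therefore

$$\|\hat\theta-\theta\|_\Gamma^2+\frac1T\sum_{t=1}^T\langle\hat\theta-\theta,X_{t,T}\rangle^2=O_{\mathbb P}(T^{-1/200}).$$

A point $x$ changes cell when $\theta$ is replaced by $\hat\theta$ only if $|\langle\hat\theta-\theta,x\rangle|>\tau$, or if $\langle\theta,x\rangle$ is within $\tau$ of $h\mathbb Z$. The latter event has Gaussian probability at most $C\tau/h$. With $\tau=T^{-1/600}$, the points that change cell have empirical and Gaussian measure $O_{\mathbb P}(T^{-1/600}/h)$. By the Cauchy–Schwarz inequality,

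$$\Delta(\hat\theta)\le\Delta(\theta)+O_{\mathbb P}(T^{-1/1200}h^{-1/2})=o_{\mathbb P}(h^5),$$

where $\Delta(\theta)$ is bounded as in Theorem 3.2. Now (A.6) and (A.7) give $\|\hat g-g\|_T\le T^{-\kappa}$.

**Step (iv): Strong signals pass the threshold.** Suppose that $S_T\ge K\omega^{-\beta}$ with $K$ a large constant. At some time $t$, the standard deviation of $g(t/T,X_{t,T})$ is at least $S_T$. Let $I$ be the interval containing $t/T$. Let $F$ be the average of $m(t'/T,|w|\,\cdot)$ over $t'/T\in I$, centered under $N(0,1)$. By (M3), $\mathbb EF(U)^2\ge S_T^2/4$. Lemma B.4 then gives

$$\sup_{|y|\le\omega}|\Upsilon_F(y)|\ge c\,\omega^{-6}.$$

Choose $\vartheta\in\mathcal W$ within $r_T$ of $w$. Then $1/2\le\langle\vartheta,\bar w\rangle\le2$, so the numbers $\langle x\vartheta,\bar w\rangle$ are $2/T$-dense in $[-\omega,\omega]$. The derivative of $\Upsilon_F$ is $O(\omega)$ in this range. Also $|(x\vartheta)^\perp|\le2\omega r_T=\sqrt{\log T}/15$.

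By (A.8), some candidate has $|\mathbb EM|\ge c\,\omega^{-7}T^{-1/450}$. By (A.10), the threshold is passed, so the second case of Step (iii) applies. $\square$

*Proof of Theorem 3.4.* (i) Here $S_T$ converges to a positive limit, so the bound for $\hat g$ follows from Theorem 3.3.

For the index, take $D=\lceil T^{1/(2s+1)}\rceil$. Enumerate as $(I_l,v_l)$ all pairs consisting of a rational interval and a finitely supported rational vector. Put

$$M^{[l]}=2^{-l}(1+|v_l|)^{-1}M(I_l,v_l),\qquad l\le T.$$

Gaussian scores have all moments and $\gamma>1$, while the noise terms are uncorrelated. Lemma B.1(b) thus gives

$$\mathbb E\sum_l|M^{[l]}-\mathbb EM^{[l]}|^2\le CD/T.$$

The function $(u,v)\mapsto e^{-|v^\perp|^2/2}\Upsilon_{m(u,|w|\,\cdot)}(\langle v,\bar w\rangle)$ is continuous on $[0,1]\times\ell^2$. By Lemma B.4, it is not identically zero. Hence, by (A.8), $\liminf_T|\mathbb EM^{[l]}|>0$ for some fixed $l$. Apply (A.9) to the $M^{[l]}$ of largest norm. The resulting index has error $O_{\mathbb P}(\sqrt{D/T}+D^{-s})$, as required.

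(ii) For $\ell\ge\ell_0$, with $\ell_0$ large, put

$$n_\ell=2^{2^\ell},\qquad d_\ell=C_24^\ell,\qquad B_\ell=\{d_\ell+1,\dots,2d_\ell\}.$$

The integer $C_2$ is chosen so that $d_\ell\ge2(C_0+1)\Psi_{n_\ell}$. The blocks $B_\ell$ are disjoint. On $B_\ell$, let the scores $\xi_t^{(\ell)}=(\xi_{t,j})_{j\in B_\ell}$ follow Proposition 3.1 with $(n,d)=(n_\ell,d_\ell)$. Take these sequences independent, and let all other scores be independent standard normal variables.

Let $\varphi_\ell$ be the tent function of height 2 supported on $I_\ell=[1/(\ell+1),1/\ell]$. Its Lipschitz constant is at most $8\ell^2$. Set $c_j=\min(\varphi_\ell,1)$ for $j\in B_\ell$, and $c_j=1$ for all other $j$. Define

$$X_t^{(u)}=\sum_jc_j(u)\sqrt{\lambda_j}\,\xi_{t,j}e_j,\qquad X_{t,T}=X_t^{(t/T)}.$$

Definition 2.1 holds with $U^2=64\sum_\ell\ell^4\sum_{j\in B_\ell}\lambda_j\xi_{t,j}^2$, which is integrable because $s_0>1/2$. The marginals are Gaussian with covariance at most $\Gamma$. By Lemma B.1(b), $\alpha(k)\le\sum_\ell n_\ell^{-1}e^{-\psi(k)}\le e^{-\psi(k)}$.

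Put $\delta_\ell=\ell^{-1}(2d_\ell)^{-s-1/2}$, $\omega_\ell=2\pi/\delta_\ell$, $a_\ell=\omega_\ell^{-\beta}/2$ and $\chi_\ell=(\varphi_\ell-1)_+$. Define

$$m(u,z)=\sum_{\ell\ge\ell_0}a_\ell\,\chi_\ell(u)\sin(\omega_\ell z).$$

The $\chi_\ell$ have disjoint supports and $8\ell^2a_\ell\le1$, so (M3) holds. Under $\pi$, let $w_1=1$, let $w_j=\delta_\ell k_j$ for $j\in B_\ell$ with independent fair bits $k_j$, and let all other coordinates vanish. Then $\sum_{j\ge2}j^{2s}w_j^2\le\sum_{\ell\ge\ell_0}\ell^{-2}\le1$.

Let $n_{\ell-1}<T\le n_\ell$. Reveal all bits outside $B_\ell$, and write $\mathbf k=(k_j)_{j\in B_\ell}$. Responses with $t/T\notin I_\ell$ do not depend on $\mathbf k$. The others have conditional mean

$$a_\ell\,\chi_\ell(t/T)\sin\big(\omega_\ell\xi_{t,1}+2\pi\langle\mathbf k,\xi_t^{(\ell)}\rangle\big).$$

By Lemma A.2, $\mathbf k$ is identified with probability at most $3T^{-2}$.

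Distinct values of $\mathbf k$ give indices at distance at least $\delta_\ell$. By (A.5), they give regression functions at distance at least $ca_\ell/\ell$. Since $2^\ell\asymp\log T$, these distances exceed twice the thresholds in the theorem when $T$ is large. The probability that either inequality in the theorem fails therefore has $\pi$-average at most $6T^{-2}$. This is summable, so the probability tends to zero for $\pi$-almost every $\theta$. $\square$

## B. Appendix-B

The first lemma collects the published results used above. The other three are proved here.

**Lemma B.1.**

*(a) ([12, Theorem 1]) There is a stationary sequence with values in $\{1,2,3\}$ whose neighbouring terms differ almost surely, and whose restrictions to $(-\infty,i]$ and $[i+3,\infty)$ are independent for every $i$.*

*(b) ([4, 23]) If $f,f'$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(f,f')|$ is at most $4\alpha\|f\|_\infty\|f'\|_\infty$, and at most $8\alpha^{1-2/q}\|f\|_q\|f'\|_q$ for $q>2$. The strong mixing coefficient of countably many independent sequences, taken jointly, is at most the sum of their coefficients.*

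*(c) ([17, Theorem 2.1]) If the $Z_t$ are centered, $|Z_t|\le2$, $1\le b\le T$ is an integer and $x>8b$, then*

$$\mathbb P\Big(\Big|\sum_{t\le T}Z_t\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{256Tb+6xb}\Big)+\frac{4T}b\alpha(b).$$

*(d) (Berbee's coupling; see [23, 26]) Any $N$ blocks separated by gaps of length $b$ can be coupled with independent blocks having the same laws. The coupling fails with probability at most $N$ times the absolute regularity coefficient at lag $b$.*

*(e) (Symmetrization; see [16]) Under (M4), for constants $|b_{l,t}|\le1$,*

$$\mathbb E\max_{l\le M}\Big|\frac1T\sum_{t\le T}b_{l,t}\varepsilon_t\Big|\le2\sqrt{2\log(2M)/T}.$$

*(f) For every bounded $\Theta\subset\mathcal H$, we have $r(H)\le CH^{-1/2}$, by Sudakov's inequality [16] applied to $\langle\theta,X\rangle$ with $X\sim N(0,\Gamma)$. For the ellipsoid (3.4), $r(H)\asymp H^{-s}$ [14].*

**Lemma B.2.** *Assume polynomial mixing. Let $\mathcal F$ be a set of at most $\exp(\log^2T/200)$ measurable functions from $[0,1]\times\mathcal H$ to $[-1,1]$. With probability tending to one, uniformly in the array and in $\mathcal F$,*

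$$\max_{f\in\mathcal F}\Big|\frac1T\sum_{t=1}^T\big(f(t/T,X_{t,T})-\mathbb Ef(t/T,X_{t,T})\big)\Big|\le T^{-1/50}.$$

*Proof.* **Step (i).** Let $\mathcal A,\mathcal B$ be $\sigma$-fields with mixing coefficient $\alpha$, and let $\eta>0$. We find $A_0\in\mathcal A$ and $B_0\in\mathcal B$ with $\mathbb P(A_0^c)+\mathbb P(B_0^c)\le4\alpha/\eta$ such that

$$\mathbb P(A'\cap B')\le\mathbb P(A')\mathbb P(B')+\eta\big(\mathbb P(A')+\mathbb P(B')\big) \tag{B.1}$$

for all $A'\in\mathcal A$ and $B'\in\mathcal B$ with $A'\subset A_0$ and $B'\subset B_0$.

Choose a maximal family of pairs $(A_i,B_i)$ violating (B.1), with the $A_i$ disjoint and the $B_i$ disjoint. It is countable, since all these events have positive probability. Apply Lemma B.1(b) to $\sum_i\epsilon_i\mathbf 1_{A_i}$ and $\sum_i\epsilon_i\mathbf 1_{B_i}$, and average over independent signs $\epsilon_i$. This gives

$$\eta\sum_i\big(\mathbb P(A_i)+\mathbb P(B_i)\big)\le\sum_i\operatorname{Cov}(\mathbf 1_{A_i},\mathbf 1_{B_i})\le4\alpha.$$

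Take for $A_0$ and $B_0$ the complements of the two unions.

**Step (ii).** Let $N=2^L\in(T^{1/8}/2,T^{1/8}]$ and $\eta=N^{-3}/3$. Split time into $2N$ nearly equal consecutive blocks. Place the odd blocks, in order, at the leaves of a complete binary tree. The even blocks are treated in the same way.

At every internal node, apply Step (i) to the $\sigma$-fields of its two subtrees, whose mixing coefficient is at most $CN/T$. Let $G_v$ be the intersection of the resulting events over the subtree of $v$. These events do not depend on $f$, and

$$\mathbb P(G_{\rm root}^c)\le CN^5/T\to0.$$

Fix $f$. The sum over a block has variance at most $C'T/N$. Call the block *bad* if its centered sum exceeds $N\sqrt{3C'T}$ in absolute value. This has probability at most $\eta$.

Give a bad leaf rank 1 and a good leaf rank 0. An internal node has rank $j+1$ if both children have the same rank $j\ge1$. Otherwise it has the larger of their ranks. Put $\pi_j=\max_v\mathbb P(G_v\cap\{\operatorname{rank}v\ge j\})$, so that $\pi_j\le\pi_1\le N\eta$.

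A node of rank at least $j+1$ has in its subtree a node whose two children both have rank at least $j$. By (B.1),

$$\pi_{j+1}\le N(\pi_j^2+2\eta\pi_j)\le\pi_j/N.$$

By induction on the height, a tree of height $L$ and rank at most $j$ has at most $\sum_{i<j}\binom Li$ bad leaves. For $j=\lceil L/4\rceil$, this is at most $N^{0.82}$. Hence the probability that $G_{\rm root}$ occurs with more than $N^{0.82}$ bad leaves is at most $2^{-L^2/4}$.

**Step (iii).** We have $2^{-L^2/4}\le\exp(-\log^2T/190)$ for large $T$, so a union bound over $\mathcal F$ applies. With probability tending to one, every centered sum is at most

$$CN^2\sqrt T+CTN^{-0.18}\le T^{49/50}.\qquad\square$$

**Lemma B.3.** *Let $\Theta$ satisfy (M2), let $H\ge1$ be an integer with $r(H)>0$, and put $\delta=r(H)/(4H^{3/2})$. There are $d\le H$, $\Gamma$-orthonormal vectors $v_1,\dots,v_d$ and $\theta_0\in\mathcal H$ such that $\theta_0+\delta\sum_jk_jv_j\in\Theta$ for at least $e^H$ vectors $\mathbf k\in\mathbb Z^d$.*

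*Proof.* Translate the centre of $\Theta$ to zero, and use the norm $\|\cdot\|_\Gamma$. Recursively, let $a_j$ be the supremum of the distances from points of $\Theta$ to $\operatorname{span}(\theta_1,\dots,\theta_{j-1})$, and choose $\theta_j\in\Theta$ at distance at least $a_j/2$. Let $d$ be the number of $j\le H$ with $a_j\ge3H\delta$. Let $v_1,\dots,v_d$ be the Gram–Schmidt basis of $\theta_1,\dots,\theta_d$.

The convex hull of $\pm\theta_1,\dots,\pm\theta_d$ lies in $\Theta$ and has volume at least $\prod_{j\le d}a_j/d!$. By averaging, some translate of $\delta\mathbb Z^d$ meets it in at least

$$M=\prod_{j\le d}\frac{a_j}{H\delta}$$

points. If $d=H$, then $M\ge3^H$.

If $d<H$, then $a_{d+1}<3H\delta$. The $j$th coordinate of each point of $\Theta$ lies in $[-a_j,a_j]$, which for $j\le d$ is covered by at most $a_j/(H\delta)$ intervals of half-length $2H\delta$. Thus $\Theta$ is covered by at most $M$ balls of radius

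$$H\delta\sqrt{4d+9}\le3H^{3/2}\delta<r(H).$$

This forces $M>e^H$. $\square$

**Lemma B.4.** *Let $|F|\le2$, $|F(z)-F(z')|\le2|z-z'|^\beta$ and $\mathbb EF(U)=0$, where $U\sim N(0,1)$. For every $\omega\ge1$,*

$$\mathbb EF(U)^2\le C\omega^{-2\beta}+C\omega\sup_{|y|\le\omega}|\Upsilon_F(y)|^{1/2}.$$

*In particular, $\Upsilon_F$ vanishes identically only if $F$ does.*

*Proof.* Put $\Phi(y)=\mathbb E[F(U)e^{-iyU}]$ and $\upsilon=\sup_{|y|\le\omega}|\Upsilon_F(y)|$. Then $\Upsilon_F=i(\Phi'+y\Phi)$ and $\Phi(0)=0$. Hence

$$\Phi(y)=-i\int_0^ye^{(x^2-y^2)/2}\,\Upsilon_F(x)\,dx,$$

so $|\Phi|\le\omega\upsilon$ on $[-\omega,\omega]$.

Let $K$ be a real, even Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$, and put $K_\omega=\omega K(\omega\,\cdot)$. Let $G$ be $F$ times the standard normal density. Fourier inversion gives $\|G*K_\omega\|_\infty\le C\omega^2\upsilon$. We also have $\int|x|\,|G*K_\omega|(x)\,dx\le C$. Splitting the integral at $|x|=R$ and optimizing over $R$ yields $\|G*K_\omega\|_1\le C\omega\upsilon^{1/2}$.

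Finally, $\|F-F*K_\omega\|_\infty\le C\omega^{-\beta}$, so

$$\mathbb EF(U)^2=\int(F-F*K_\omega)\,G+\int F\,(G*K_\omega)\le C\omega^{-\beta}\big(\mathbb EF(U)^2\big)^{1/2}+C\omega\upsilon^{1/2}.$$

The inequality follows, and letting $\omega\to\infty$ gives the last assertion. $\square$
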